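# UNIFORM PLAY IS OPTIMAL FOR RELATIVE EQUILIBRIA IN FAIR VALUE GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask what *fraction* of her best-response payoff every agent in a Fair Value Game (FVG) can be guaranteed. With $m$ tasks, uniformly random play guarantees $1/m$ without any feedback. We prove that no efficient method does better. For every fixed $m\ge2$ and $c>1/m$, finding a mixed profile that gives every agent a $c$-fraction requires $2^{n^{\Omega(1)}}$ value queries, where $n$ is the number of agents. With two tasks, the bound survives an oracle that reports expected payoffs to exponentially small relative error, and for pure profiles it holds for every $c>0$. The difficulty comes from having to satisfy everyone. With the same payoff oracle, a quasi-polynomial algorithm gives a $(1-\varepsilon)$-fraction to all but $\delta n$ agents.

## 1 INTRODUCTION

A platform that pays workers their marginal contributions makes mostly small payments. If each of $m$ tasks has a submodular value of at most $v_{\max}$, total pay is at most $mv_{\max}$. Hence at most $m/\varepsilon$ workers earn more than $\varepsilon v_{\max}$, however many take part.

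Anonymous (Submission 36085) shows that a decentralized Frank–Wolfe method, OSD-FW, brings the *additive* Nash gap of such a game below $\varepsilon v_{\max}$ in polynomially many rounds. For all but $m/\varepsilon$ agents, that tolerance is at least their entire income. An agent may meet it while earning a negligible part of what another task would pay her.

We therefore measure each agent against her own best response. The uniform policy at which OSD-FW starts gives every agent at least $1/m$ of that benchmark. Exact equilibria, which always exist, give her all of it. How far can learning raise the guaranteed fraction?

Our main result is that, in the worst case, it cannot be raised by any constant. This holds even for centralized algorithms with unlimited computation and exact value queries. Each feedback model of Submission 36085 can be simulated with polynomially many such queries per round, so the bound covers all three. We complement it with an algorithm that nearly satisfies nearly everyone. Table 1 lists the results.

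Table 1: Queries needed for a $c$-fraction of the best-response payoff.

| Fraction | Agents | Profile | Oracle | Queries |
|---|---|---|---|---|
| $c=1/m$ | all | uniform | none | $0$ |
| $c>1/m$ (Theorem 1) | all | mixed | value | $2^{\Omega(n^{1/(m+2)})}$ |
| $c>1/2$, $m=2$ (Theorem 2) | all | mixed | value and payoff | $2^{\Omega(n^{1/4})}$ |
| $c>0$, $m=2$ (Theorem 2) | all | pure | value and payoff | $2^{\Omega(n^{1/4})}$ |
| $c=1-\varepsilon$ (Theorem 3) | all but $\delta n$ | mixed | payoff | $(nm/\varepsilon)^{O(\log n/\delta)}$ |

## 2 RELATED WORK

Augustine et al. (2015) introduced FVGs and studied their multiplicative approximate pure equilibria. They showed that best-response dynamics quickly attain nearly half the optimal total value. They proved fast convergence to an approximate *equilibrium* for a different, seniority-based payment rule. The learning guarantees of Dong et al. (2024) and Submission 36085 are additive.

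For pure profiles, Skopalik & Vöcking (2008) proved that multiplicative approximation is PLS-hard in congestion games. Bhalgat et al. (2010) and Caragiannis et al. (2011) obtained constant factors in cut games and polynomial congestion games by treating agents in decreasing order of scale. Our algorithm borrows that ordering and combines it with region growing (Leighton & Rao, 1999).

For mixed profiles, Daskalakis (2013) proved hardness of relative approximation in general bimatrix games. The closest results for potential games are those of Babichenko & Rubinstein (2020; 2021), whose many-player bounds concern exponentially small additive error. Our bounds allow constant relative error, hold for marginal contributions to monotone submodular values, and match the trivial algorithm.

The construction uses several known devices:

- team averages as coordinates (Babichenko & Rubinstein, 2020);
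- hidden random halves (Feige et al., 2011);
- chains that reveal one secret per query (Carmon et al., 2020);
- monotone rescaling to impose sub- or supermodularity (cf. Chambers & Echenique, 2009).

The new components are a counter whose motion survives constant-factor errors in all payoffs, the anchor agents that make it realizable by submodular values, and the observers that move the threshold from $1/2$ to $1/m$.

## 3 PROBLEM FORMULATION

There are $n$ agents and $m$ tasks, and agent $i$ chooses one task from a nonempty set $S_i$. Task $j$ has a monotone submodular value $v_j$, defined on sets of agents who may choose it, with $v_j(\emptyset)=0$. A mixed profile $\boldsymbol\pi$ is a product distribution and induces random coalitions $C_j$. For $j\in S_i$, write

$$g_{ij}(\boldsymbol\pi)=\mathbb E\big[v_j(C_j\cup\{i\})-v_j(C_j\setminus\{i\})\big],\qquad U_i=\sum_j\pi_i(j)g_{ij},\qquad U_i^\star=\max_jg_{ij}.$$

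The function $\bar\Phi(\boldsymbol\pi)=\sum_j\mathbb E\,v_j(C_j)$ is an exact potential: changing $\pi_i$ changes $\bar\Phi$ and $U_i$ equally.

**Definition 1.** *Agent $i$ is* $c$-satisfied *if $U_i\ge cU_i^\star$. A profile is a* $c$-equilibrium *if every agent is $c$-satisfied.*

Payoffs are nonnegative, so uniform play is a $1/m$-equilibrium.

### 3.1 Query model

A *value query* returns $v_j(C)$ exactly. An *$\eta$-payoff query* names a mixed profile and returns every $g_{ij}$ within a factor $1\pm\eta$, with errors chosen adversarially. Payoff queries reveal contributions from events too rare to sample. Algorithms may be randomized and adaptive.

### 3.2 A hidden counter

Fix $\tau\in(0,1/100]$ and $\Lambda\ge1$. Implicit constants may depend on them. Let $J$ be large, and let $d=C_2J^3$ for a sufficiently large even constant $C_2$.

**Agents.** Each level $l\in\{1,\dots,J\}$ has two *registers* $R_{l,1},R_{l,2}$ and one *anchor*. Each is a group of $d$ agents, for a total of $n_0=3Jd$. Every agent may choose task 1 or task 2.

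A *word* is a string $\nu\in\{1,2\}^l$ with $1\le l\le J$. If its last letter is $b$, it belongs to the register $R(\nu)=R_{l,b}$. Its *password* $A_\nu$ is an independent, uniformly random half of $R(\nu)$.

List the $W=2^{J+1}-2$ words as $\nu_1,\dots,\nu_W$ in post-order. Thus the subtree of $\mu1$ precedes the subtree of $\mu2$, which precedes $\mu$. The last word is the single letter $2$.

**Coordinates.** Let $x_i$ be the probability that agent $i$ chooses task 1. Let $y_R$, $z_l$ and $p_\nu$ be the averages of $x$ over register $R$, anchor $l$ and $A_\nu$. Fix two smooth functions:

- $\rho(y)\ge y$ has $0\le\rho'\le1$, equals $\frac12+2\tau$ for $y\le\frac12+\tau$, and equals $y$ for $y\ge\frac12+3\tau$. A symmetric mollification of $\max\{y,\frac12+2\tau\}$ will do.
- $q(t)$ is nondecreasing, equals $0$ for $t\le2\tau$, and equals $1$ for $t\ge3\tau$.

Put $t_\nu=p_\nu-\rho(y_{R(\nu)})\in[-1,1]$ and $q_\nu=q(t_\nu)$. Call a profile *unfinished* if $t_{\nu_W}\le\tau$.

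**Level functions.** Starting from $\Gamma_\emptyset=1$, define

$$H_{\mu1}=\Gamma_\mu,\qquad H_{\mu2}=\Gamma_\mu q_{\mu1},\qquad\Gamma_\nu=H_\nu(1-q_\nu).$$

Let $E_\nu=q_{\nu2}$ if $|\nu|<J$, and $E_\nu=1$ otherwise. Set

$$f_\nu=(t_\nu-\tau)_+^3+q_\nu+(1-q_\nu)E_\nu\frac{1+t_\nu}2,\qquad F_l=\sum_{|\nu|=l}H_\nu f_\nu. \tag{1}$$

**Interpretation.** A word is passed when $q_\nu=1$. The weight $H_\nu$ records that the counter has reached $\nu$, and $\Gamma_\nu$ that it is working below $\nu$. Once that work is complete, $E_\nu=1$, and the last term of $f_\nu$ draws the agents of $A_\nu$ to task 1.

Write $\partial_\nu=\partial/\partial t_\nu$. Let $F_l^{[k]}$ be $F_l$ with $t_{\nu_r}$ replaced by $0$ for all $r>k$.

**Lemma 1.** *There is $C_0\ge1$, depending only on $\tau$, such that the following hold for $t\in[-1,1]^W$.*

*(a) $F_l$ involves only words of length at most $l+1$, and it is nondecreasing in $t_\nu$ for $|\nu|\in\{l,l+1\}$. For all registers $R,R'$,*

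$$0\le F_l\le C_0,\qquad\sum_{R(\nu)=R}|\partial_\nu F_l|\le C_0,\qquad\sum_{R(\nu)=R,\ R(\nu')=R'}|\partial_\nu\partial_{\nu'}F_l|\le C_0.$$

*(b) If $t_{\nu_r}\le\tau$ for all $r\ge k$, then $F_l=F_l^{[k]}$ for all $l$.*

*(c) If $t_{\nu_W}\le\tau$, then some word $\nu$, of length $l$ say, has $t_\nu<3\tau$ and $\partial_\nu F_l\ge3\tau^2$. Moreover, every other word $\nu'$ of its register has $\partial_{\nu'}F_l=\partial_{\nu'}F_{l-1}=0$, where $F_0:=0$.*

### 3.3 The two-task game

Set

$$L=4\Lambda,\qquad\theta=\frac{\tau^2}{3C_0L^4},\qquad P=\frac{2C_0J}\tau,\qquad K'=\frac1\tau\ln\frac{6C_0L^2}{\tau^2\theta^J}=O(J).$$

Writing $\mathrm{lev}(R)$ for the level of a register, define

$$\varphi_l(x)=F_l+\sum_{\mathrm{lev}(R)<l}4C_0y_R+\sum_{\mathrm{lev}(R)\in\{l,l+1\}}\big(C_0\rho(y_R)+\theta^2y_R\big)+P\big(z_l-\tfrac12\big). \tag{2}$$

For a large constant $K$, let

$$V_1(x)=-\frac dK\sum_l\theta^le^{-K\varphi_l(x)},\qquad V_2(x)=-dP\sum_l\theta^lz_l-\frac d{K'}\sum_Re^{K'(y_R-1/2)}.$$

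The *core game* has $v_1(C)=V_1(\mathbf 1_C)-V_1(\mathbf 0)$ and $v_2(C)=V_2(\mathbf 1-\mathbf 1_C)-V_2(\mathbf 1)$. Put $a_i=\partial V_1/\partial x_i$ and $b_i=-\partial V_2/\partial x_i$.

**Interpretation.** Exponentiation makes $v_1$ submodular, but it multiplies the incentives of level $l$ by $\lambda_l=e^{-K\varphi_l}$, which ranges over exponentially many scales. The anchor compares this multiplier with a fixed wage. Unless the anchor is itself badly placed, $\lambda_l$ stays within a constant factor of $1$.

**Lemma 2.** *The core game is an FVG. All its marginal contributions lie between $e^{-O(J)}$ and $e^{O(J)}$. At every mixed profile, $g_{i1}/a_i(x)$ and $g_{i2}/b_i(x)$ lie in $[\frac12,2]$.*

**Proposition 1.** *At every unfinished profile there are a task $j$ and a set $D$ of at least $d/2$ agents such that $g_{ij}\ge\Lambda g_{i,3-j}$ for all $i\in D$, while the average of $\pi_i(j)$ over $D$ is at most $\frac12+7\tau$.*

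**Lemma 3.** *An algorithm making fewer than $2^J$ value or $2^{-J}$-payoff queries to the core game returns an unfinished profile with probability $1-o(1)$.*

### 3.4 Query lower bounds

**Theorem 1.** *Fix $m\ge2$ and $c\in(1/m,1]$. There are a constant $a>0$ and distributions over $n$-agent, $m$-task FVGs on which every algorithm making at most $2^{an^{1/(m+2)}}$ value queries finds a $c$-equilibrium with probability $o(1)$.*

*Proof sketch.* For $c\le1/2$, the agents of Proposition 1 can be satisfied, but only if many of them randomize. We attach a core game to each task and add *observers*, who may choose any task. Once many core agents randomize, an observer's best task is decided by an event that value queries never see. She must then guess among $m$ tasks. The full proof is in Appendix A.6.

With two tasks, the obstruction does not depend on rare events.

**Theorem 2.** *Fix $c\in(1/2,1]$. There are a constant $a>0$ and distributions over $n$-agent, two-task FVGs on which every algorithm making at most $2^{an^{1/4}}$ value or $2^{-an^{1/4}}$-payoff queries finds a $c$-equilibrium with probability $o(1)$. If the output must be pure, the same holds for every fixed $c\in(0,1]$.*

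### 3.5 Satisfying almost every agent

Fix $\varepsilon,\delta\in(0,1)$ and put $\gamma=\varepsilon/4$. Restrict agent $i$ to the explored policies

$$\Delta_i^\gamma=\{(1-\gamma)\mu+\gamma\,\mathrm{Unif}(S_i):\mu\in\Delta(S_i)\}.$$

Agents with one feasible task are always satisfied. Call the others *free*. The next lemma says that low-paid agents cannot greatly disturb any free agent, however many improving moves they make.

**Lemma 4.** *Let $I$ be a set of free agents. Let $\boldsymbol\pi,\boldsymbol\pi'\in\prod_i\Delta_i^\gamma$ agree outside $I$, with $\bar\Phi(\boldsymbol\pi')\ge\bar\Phi(\boldsymbol\pi)$ and $U_i^\star(\boldsymbol\pi)\le s$ for all $i\in I$. Then $\bar\Phi(\boldsymbol\pi')-\bar\Phi(\boldsymbol\pi)\le nms$. Moreover, $|g_{ij}(\boldsymbol\pi')-g_{ij}(\boldsymbol\pi)|\le2nms/\gamma$ for every free agent $i$ and every $j\in S_i$.*

**Algorithm 1 (Freezing by scale).** Set $B=8nm/\gamma^2$ and $k=\lceil(\ln n)/\delta\rceil+2$. Start from uniform play, with $I$ the set of free agents. Query the payoffs initially and after every policy change. Repeat the following phase.

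1. Stop if $I$ is empty. Otherwise let $s$ be the largest reported $g_{ij}$ with $i\in I$, and stop if $s=0$.
2. While some $i\in I$ has a policy in $\Delta_i^\gamma$ with reported gain above $\gamma sB^{-k}$, switch her to it.
3. For $0\le r\le k$, let $I_r$ consist of the agents of $I$ whose largest reported payoff exceeds $sB^{-r}$. Choose $r\ge1$ with $|I_r\setminus I_{r-1}|\le\delta|I_r|$, and remove $I_r$ from $I$.

**Theorem 3.** *Let $n\ge2$ and $\eta\le\gamma B^{-k-1}/8$. On every FVG, Algorithm 1 makes $(nm/\varepsilon)^{O(\log n/\delta)}$ $\eta$-payoff queries and leaves all but at most $\delta n$ agents $(1-\varepsilon)$-satisfied.*

The bound does not depend on the range of the values. For fixed $m,\varepsilon,\delta$, the required precision is $n^{-O(\log n)}$, so the oracle of Theorem 2 suffices.

## 4 CONCLUSION

In the value-oracle model, $1/m$ is exactly the largest constant fraction of the best-response payoff that polynomially many queries can guarantee to all agents. With expected payoffs available, giving 99% of the agents 99% of their best response takes quasi-polynomially many queries. Giving all of them 51% takes $2^{n^{\Omega(1)}}$.

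The hard games have payoffs on exponentially different scales. Superpolynomial separation is unavoidable, since otherwise additive guarantees imply relative ones. Two questions remain open: the threshold under payoff queries for $m\ge3$, which lies in $[1/m,1/2]$, and whether Theorem 3 can be made polynomial.

## REFERENCES

Anonymous. Decentralized online learning with bandit feedback in fair value games. Submission 36085.

J. Augustine, N. Chen, E. Elkind, A. Fanelli, N. Gravin, and D. Shiryaev. Dynamics of profit-sharing games. *Internet Mathematics*, 2015.

Y. Babichenko and A. Rubinstein. Communication complexity of Nash equilibrium in potential games. *FOCS*, 2020.

Y. Babichenko and A. Rubinstein. Settling the complexity of Nash equilibrium in congestion games. *STOC*, 2021.

A. Bhalgat, T. Chakraborty, and S. Khanna. Approximating pure Nash equilibrium in cut, party affiliation, and satisfiability games. *EC*, 2010.

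I. Caragiannis, A. Fanelli, N. Gravin, and A. Skopalik. Efficient computation of approximate pure Nash equilibria in congestion games. *FOCS*, 2011.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

C. Chambers and F. Echenique. Supermodularity and preferences. *Journal of Economic Theory*, 2009.

C. Daskalakis. On the complexity of approximating a Nash equilibrium. *ACM Transactions on Algorithms*, 2013.

J. Dong, B. Wang, and Y. Yu. Convergence to Nash equilibrium and no-regret guarantee in (Markov) potential games. *AISTATS*, 2024.

U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 2011.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 1999.

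A. Skopalik and B. Vöcking. Inapproximability of pure Nash equilibria. *STOC*, 2008.

## A PROOFS

We use one external result (Hoeffding, 1963). The mean of $k$ independent $[0,1]$-valued variables exceeds its expectation by $s$ with probability at most $e^{-2ks^2}$. The same holds for $k$ draws without replacement from a list of numbers in $[0,1]$.

### A.1 Proof of Lemma 1

For arbitrary values $q_\nu\in[0,1]$, we have $\Gamma_{\mu1}+\Gamma_{\mu2}=\Gamma_\mu(1-q_{\mu1}q_{\mu2})$. Hence

$$\sum_{|\mu|=l}\Gamma_\mu\le1,\qquad\sum_{|\nu|=l}H_\nu\le2. \tag{3}$$

*(a)* The function $f_\nu$ is nonnegative and nondecreasing in $t_{\nu2}$, and

$$\partial_\nu f_\nu=3(t_\nu-\tau)_+^2+q'(t_\nu)\Big(1-E_\nu\frac{1+t_\nu}2\Big)+\frac{(1-q_\nu)E_\nu}2\ge0. \tag{4}$$

For $|\nu|=l$, a word of length $l$ enters $H_\nu$ only through a factor $q_{\mu1}$. This proves monotonicity. The bound on $F_l$ follows from (3).

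Each summand $H_\nu f_\nu$ involves at most one word from each register, and $H_\nu$ is a product of factors $q$ and $1-q$. Let $\tilde H_\nu$ be this product with the factors from $R$ and $R'$ deleted. Every first or second derivative of the summand with respect to words of $R,R'$ is $O(\tilde H_\nu)$.

Set all the $q$'s of $R$ to one common value in $\{0,1\}$, and do likewise for $R'$. There are at most four such assignments, and for each $\nu$ one of them turns $H_\nu$ into $\tilde H_\nu$. So (3) gives $\sum_{|\nu|=l}\tilde H_\nu\le8$, which proves the derivative bounds.

*(b)* For $r\ge k$, both $q_{\nu_r}$ and the cubic term of $f_{\nu_r}$ vanish, before and after the replacement. The only remaining occurrence of $t_{\nu_r}$ has coefficient $H_{\nu_r}E_{\nu_r}/2$.

For $r>k$, this coefficient contains the factor $q_{\nu_{r-1}}=0$. Indeed, if $|\nu_r|<J$, then $\nu_{r-1}=\nu_r2$ and the factor is $E_{\nu_r}$. Otherwise $\nu_r=\mu21\cdots1$, possibly with no trailing ones. Its predecessor is then $\mu1$, and $q_{\mu1}$ is a factor of $H_{\nu_r}$.

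*(c)* Suppose $\Gamma_\mu=1$ and $q_{\mu2}<1$, as holds for $\mu=\emptyset$. Let $\nu$ be the first child of $\mu$ with $q_\nu<1$. Then $H_\nu=1$ and $t_\nu<3\tau$.

- If $t_\nu\ge2\tau$, then (4) is at least $3\tau^2$, and we stop.
- If $t_\nu<2\tau$ and $E_\nu=1$, then (4) is at least $1/2$, and we stop.
- Otherwise $\Gamma_\nu=1$, $|\nu|<J$ and $q_{\nu2}<1$, and we continue from $\nu$.

The walk stops at some length $l\le J$, and there $\partial_\nu F_l\ge\partial_\nu f_\nu\ge3\tau^2$.

Write $\nu=\mu b$. Any other word of its register is $\nu'=\mu'b$, and $\Gamma_{\mu'}=0$ by (3). Every term of $F_l$ or $F_{l-1}$ that involves $t_{\nu'}$ has the factor $\Gamma_{\mu'}$, which does not itself involve $t_{\nu'}$. Both derivatives therefore vanish. □

### A.2 Proof of Lemma 2

**Step 1 (Monotonicity).** Write $\partial_i=\partial/\partial x_i$. For $i\in R=R(\nu)$, we have $d\,\partial_it_\nu=2\cdot\mathbf 1[i\in A_\nu]-\rho'(y_R)$.

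If $\mathrm{lev}(R)<l$, Lemma 1(a) gives $d\,\partial_i\varphi_l\in[2C_0,6C_0]$. If $\mathrm{lev}(R)\in\{l,l+1\}$, it gives

$$d\,\partial_i\varphi_l=2\sum_{\nu:\,i\in A_\nu}\partial_\nu F_l+\rho'(y_R)\Big(C_0-\sum_{R(\nu)=R}\partial_\nu F_l\Big)+\theta^2\in[\theta^2,6C_0]. \tag{5}$$

On anchor $l$, $d\,\partial_i\varphi_l=P$. No other agent affects $\varphi_l$. Hence

$$a_i=\sum_l\theta^l\lambda_l\,d\,\partial_i\varphi_l>0,\qquad b_i=\begin{cases}P\theta^l&\text{on anchor }l,\\ e^{K'(y_R-1/2)}&\text{on register }R.\end{cases} \tag{6}$$

Since $|\varphi_l|=O(J)$, both lie between $e^{-O(J)}$ and $e^{O(J)}$. So do the marginal contributions, which are averages of $a_i$ or $b_i$ along an edge of the cube.

**Step 2 (Submodularity).** By Lemma 1(a), $d^2|\partial_i\partial_{i'}\varphi_l|\le C_1$ for a constant $C_1$. Take $K=C_1/\theta^4$. Each first derivative of $\varphi_l$ is either identically zero or at least $\theta^2/d$. Therefore

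$$\partial_i\partial_{i'}\big(-e^{-K\varphi_l}/K\big)=\lambda_l\big(\partial_i\partial_{i'}\varphi_l-K\,\partial_i\varphi_l\,\partial_{i'}\varphi_l\big)\le0.$$

Integrating over the two-dimensional faces of the cube shows that $v_1$ is submodular. The function $v_2$ is a sum of increasing concave functions of group counts, so it is monotone and submodular too.

**Step 3 (Expected payoffs).** Let $\sigma(x)$ list all the averages $p_\nu,y_R,z_l$. By Lemma 1(a), $\varphi_l$ and $d\,\partial_i\varphi_l$ are $O(J)$-Lipschitz functions of $\sigma$ in the sup norm. The latter is identically zero or at least $\theta^2$. By (6), $\ln a_i$ and $\ln b_i$ are therefore $O(J)$-Lipschitz in $\sigma$.

Draw independent Bernoulli coordinates with means $x$, and let $X$ be the result with coordinate $i$ reset to any value in $[0,1]$. The reset moves each average by at most $2/d$. For $s\ge4/d$, Hoeffding's inequality gives

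$$\Pr\big[\|\sigma(X)-\sigma(x)\|_\infty>s\big]\le2(W+3J)e^{-s^2d/4}. \tag{7}$$

When $X_i$ is uniform on $[0,1]$, we have $g_{i1}=\mathbb E\,a_i(X)$ and $g_{i2}=\mathbb E\,b_i(X)$.

Choose $s=\Theta(1/J)$ so that $a_i(X)/a_i(x)$ and $b_i(X)/b_i(x)$ lie in $[\frac23,\frac32]$ outside the event in (7). These ratios are always at most $e^{O(J)}$, with a constant independent of $C_2$. For large $C_2$, the event and its contribution to their expectations are both $o(1)$. □

### A.3 Proof of Proposition 1

Suppose no such $j$ and $D$ exist. By Lemma 2 and $L=4\Lambda$, every set $D$ of at least $d/2$ agents then obeys two rules:

- **(R1)** If $a_i\ge Lb_i$ throughout $D$, the average of $x$ over $D$ exceeds $\frac12+7\tau$.
- **(R2)** If $b_i\ge La_i$ throughout $D$, the average of $x$ over $D$ is below $\frac12-7\tau$.

**Step 1 (Anchors).** On anchor $l$, $a_i/b_i=\lambda_l$. The terms of (2) other than the last sum to a number in $[0,7\tau P]$.

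If $\lambda_l\ge L$, then (R1) gives $\varphi_l>0$, so $\lambda_l<1$. If $\lambda_l\le1/L$, then (R2) gives $\varphi_l<0$, so $\lambda_l>1$. Both are contradictions, and hence $1/L<\lambda_l<L$ for all $l$.

**Step 2 (Register loads).** Every register agent now has $a_i\le6C_0L$. If $y_R\ge\frac12+\tau$, then $b_i\ge e^{K'\tau}\ge La_i$ throughout $R$, contradicting (R2). So every register has $\rho(y_R)=\frac12+2\tau$ and $\rho'(y_R)=0$.

**Step 3 (A divided register).** Take $\nu$ and $l$ from Lemma 1(c). Put $R=R(\nu)$ and $\alpha=6\tau^2\theta^l/L$. By (5) and (6), $a_i\ge\alpha$ on $A_\nu$.

For $i\in R\setminus A_\nu$, the quantity $d\,\partial_i\varphi_k$ is $0$ for $k<l-1$, equals $\theta^2$ for $k\in\{l-1,l\}$, and is at most $6C_0$ for $k>l$. Thus

$$a_i\le L\big(2\theta^{l+1}+12C_0\theta^{l+1}\big)\le\alpha/L^2\qquad\text{on }R\setminus A_\nu.$$

**Step 4 (No wage suits both halves).** All agents of $R$ have the same value $b_i=b$. We have $p_\nu=t_\nu+\frac12+2\tau<\frac12+5\tau$, so (R1) applied to $A_\nu$ forces $b>\alpha/L$.

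Rule (R2) then applies to $R\setminus A_\nu$, whose average is therefore below $\frac12-7\tau$. Averaging the two halves gives $y_R<\frac12-\tau$. Hence $b<e^{-K'\tau}\le\alpha/L$, a contradiction. □

### A.4 Proof of Lemma 3

Fix the algorithm's coins. The function $v_2$ involves no password. Every other query names a point $x$, and we regard the output as one further query.

Let $V_1^{[k]}$ be built from the functions $F_l^{[k]}$. Consider the simulated run in which query $k$ is answered using $V_1^{[k]}$. Its $k$-th point $x^k$ depends only on the first $k-1$ passwords.

Since $t_\nu\le p_\nu-y_{R(\nu)}$, Hoeffding's inequality gives $\Pr[t_{\nu_r}(x^k)>\tau/2]\le e^{-\tau^2d/4}$ for $r\ge k$. So with probability at least $1-W^2e^{-\tau^2d/4}=1-o(1)$,

$$t_{\nu_r}(x^k)\le\tau/2\qquad\text{for all }k\text{ and all }r\ge k. \tag{8}$$

Assume (8). By Lemma 1(b), applied at $x^k$ and at $\mathbf 0$, all simulated value answers are exact.

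Consider a payoff query. The true and simulated marginal contributions of agent $i$ agree unless $\sigma$ deviates from $\sigma(x^k)$ by more than $\tau/4$, at the sampled coalition with or without $i$. By (7), this has probability $e^{-\Omega(J^3)}$. Both marginals are at most $e^{O(J)}$ in absolute value, while $g_{i1}\ge e^{-O(J)}$. The relative error is thus below $2^{-J}$ for large $J$.

The oracle that gives the simulated answer whenever it is admissible therefore reproduces the simulated run. The output has index at most $2^J\le W$, so it is unfinished by (8). □

### A.5 Proof of Theorem 2

Choose $\tau$ and $\Lambda$ with $\frac12+7\tau+1/\Lambda<c$. At an unfinished profile, Proposition 1 supplies an agent $i\in D$ with $\pi_i(j)\le\frac12+7\tau$. For her,

$$U_i/U_i^\star\le\pi_i(j)+1/\Lambda<c.$$

If the profile is pure, this agent has $\pi_i(j)=0$, and $\Lambda>1/c$ is enough.

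Take the largest $J$ with $n_0\le n$, so that $J=\Theta(n^{1/4})$. Pad the game with agents who contribute nothing, and apply Lemma 3. □

### A.6 Proof of Theorem 1

**Step 1 (Construction).** Take $\tau=1/100$, $\Lambda=4/c$ and $\chi=cd/2000$. Create $m$ independent core games with disjoint agent sets $Q_1,\dots,Q_m$. Copy $j$ uses task $j$ as its first task and task $j+1\pmod m$ as its second. Values from different copies add.

Let $\mathcal K$ be the set of multiples of $\chi$ in $[0,n_0]$, so $|\mathcal K|=O(J)$. For each vector in $\mathcal K^m$, create $J$ observers $o$ with that *offset vector* $(k_{oj})_j$. Let $\mathcal O$ be the set of observers. Each may choose any task. The total number of agents is $O(J^4+J^{m+1})=O(J^{m+2})$.

Independently, draw a uniform task $j_o$ for each observer and a uniform sign $\xi_i\in\{\pm1\}$ for each core agent. For $S\subseteq Q_j$, put $Z(S)=\sum_{i\in S}\xi_i$ and

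$$h_{oj}(S)=\exp\Big(-k_{oj}-|S|+\mathbf 1[j=j_o]\,\big(Z(S)-\chi\big)_+\Big). \tag{9}$$

This function is nonincreasing in $S$ and takes values in $(0,1]$. With $S=C\cap Q_j$, add to $v_j(C)$ the term

$$\kappa\Big[\sum_{o\in C\cap\mathcal O}h_{oj}(S)+|\mathcal O|\,|S|\,(2n_0-|S|)\Big].$$

The bracket is monotone. Observers have positive marginals, and agents of $Q_j$ have marginals in $[0,2n_0|\mathcal O|]$.

It is also submodular. Its second differences are zero for two observers, nonpositive for an observer and a core agent, and at most $|\mathcal O|-2|\mathcal O|$ for two agents of $Q_j$.

By Lemma 2, we can fix $\kappa>0$, independently of all random choices, so that this term at most doubles each core marginal.

**Step 2 (What the queries reveal).** Consider an algorithm making fewer than $2^J$ value queries. Define the *blind run* by omitting the positive-part term of (9) from all answers. This run is independent of $(\xi_i)$ and $(j_o)$.

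Each of its queries has $Z(S)>\chi$ with probability at most $e^{-\chi^2/(2n_0)}=e^{-\Omega(J^2)}$. So the real and blind runs coincide with probability $1-o(1)$.

Given the other copies, each blind query can be answered with at most one query to a specified copy. By Lemma 3, the blind output is unfinished in every copy with probability $1-o(1)$.

**Step 3 (Satisfied core agents randomize).** Call a profile *spread* if each copy has at least $d/8$ agents with $x_i(1-x_i)\ge c/10$. We claim that a $c$-equilibrium that is unfinished in every copy is spread.

Fix a copy and take $D$ from Proposition 1. Its agents prefer one task by a factor of at least $\Lambda/2=2/c$. To be $c$-satisfied, each must choose that task with probability at least $c/2$. The average of these probabilities is at most $0.57$. By Markov's inequality, at least a quarter of them are at most $0.8$. This proves the claim.

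**Step 4 (Randomization makes the hidden term dominant).** Condition on a spread blind output. The signs and the tasks $j_o$ remain independent and uniform. Let $S_j=C_j\cap Q_j$ be drawn from this profile, and put

$$\beta_j=\mathbb E\,e^{-|S_j|}\in[e^{-n_0},1],\qquad\tilde x_i=\frac{x_i}{x_i+e(1-x_i)}.$$

By independence of the agents' choices,

$$\mathbb E\,e^{-|S_j|+(Z(S_j)-\chi)_+}\ge e^{-\chi}\beta_j\prod_{i\in Q_j}\big(1-\tilde x_i+\tilde x_ie^{\xi_i}\big). \tag{10}$$

As functions of the signs, the logarithms of the factors are independent and lie in $[-1,1]$. Their means are

$$\tfrac12\ln\big(1+(e+e^{-1}-2)\,\tilde x_i(1-\tilde x_i)\big)\ge0.$$

Since $\tilde x_i(1-\tilde x_i)\ge x_i(1-x_i)/e$, at least $d/8$ of these means are at least $c/60$. Their sum is therefore at least $4\chi$.

By Hoeffding's inequality, with probability $1-e^{-\Omega(J^2)}$ the product in (10) is at least $e^{3\chi}$ for every $j$. On this event, the left side of (10) is at least $e^{2\chi}\beta_j$.

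**Step 5 (Some observer guesses wrong).** Let $k_j$ be the largest element of $\mathcal K$ not exceeding $n_0+\ln\beta_j$. Then $e^{-k_j}\beta_j\in[e^{-n_0},e^{-n_0+\chi}]$. The vector $(k_j)$ is determined by the blind output.

Consider the $J$ observers with this offset vector. On the event of Step 4, each has

$$g_{oj_o}\ge\kappa e^{-n_0+2\chi},\qquad g_{oj}\le\kappa e^{-n_0+\chi}\quad(j\ne j_o).$$

Hence $U_o/U_o^\star\le\pi_o(j_o)+e^{-\chi}$.

Every policy puts probability at most $1/m$ on some task. So, except with probability at most $(1-1/m)^J$, one of these observers has $\pi_o(j_o)\le1/m$. For large $J$, she is not $c$-satisfied.

Steps 2–5 bound the success probability by $o(1)$. Taking $J=\Theta(n^{1/(m+2)})$ and padding completes the proof. □

### A.7 Proof of Lemma 4

Let $I(j)$ be the agents of $I$ who may choose task $j$. Define

$$\omega_j(C)=v_j(C\cup I(j))-v_j(C),\qquad\Psi(\boldsymbol\pi)=\sum_j\mathbb E\,\omega_j(C_j).$$

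Each $\omega_j$ is nonnegative and nonincreasing. Submodularity gives $\Psi(\boldsymbol\pi)\le\sum_j\sum_{i\in I(j)}g_{ij}(\boldsymbol\pi)\le nms$.

The sum $\Psi+\bar\Phi$ does not depend on the policies of $I$. Hence $0\le\Psi(\boldsymbol\pi')\le\Psi(\boldsymbol\pi)\le nms$, and the first claim follows.

For the second claim, write

$$g_{ij}=\mathbb E\big[v_j(C_j\cup\{i\}\cup I(j))-v_j((C_j\setminus\{i\})\cup I(j))\big]+\mathbb E\big[\omega_j(C_j\setminus\{i\})-\omega_j(C_j\cup\{i\})\big].$$

The first term does not depend on the policies of $I$. A free agent avoids task $j$ with probability at least $\gamma/2$, so $\mathbb E\,\omega_j(C_j\setminus\{i\})\le2\Psi/\gamma$. The second term therefore lies in $[0,2nms/\gamma]$ at both profiles. □

### A.8 Proof of Theorem 3

True and reported payoffs are always within a factor $2$ of each other.

**Step 1 (Length of a phase).** Put $\alpha=\gamma sB^{-k}$. At the start of a phase, the true payoffs in $I$ are at most $2s$. As long as $\bar\Phi$ has not decreased, Lemma 4 keeps them at most $2s+4nms/\gamma\le Bs$. Reported gains then have error at most $2\eta Bs\le\alpha/4$.

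By induction, every switch raises $\bar\Phi$ by at least $\alpha/2$. Lemma 4 now limits the phase to $4nmB^k/\gamma$ switches. At its end, every $i\in I$ has $U_i\ge(1-\gamma)U_i^\star-2\alpha$.

**Step 2 (The index $r$ exists).** Otherwise $|I_1|\ge1$ and $|I_{r-1}|<(1-\delta)|I_r|$ for all $r\ge1$. This gives $|I_k|\ge e^{\delta(k-1)}>n$, which is impossible.

**Step 3 (Frozen agents stay satisfied).** Let $i\in I_{r-1}$, and let $w\ge sB^{1-r}/2$ be her value of $U_i^\star$ when she is removed. Then $2\alpha\le\gamma w$, so $U_i\ge(1-2\gamma)w$ at that time.

The agents remaining in $I$ have payoffs at most $2sB^{-r}\le4w/B$. Only they move afterwards, and every move raises $\bar\Phi$. By Lemma 4, each payoff of agent $i$ changes by at most $8nmw/(B\gamma)=\gamma w$ over the rest of the run. At termination,

$$\frac{U_i}{U_i^\star}\ge\frac{1-3\gamma}{1+\gamma}\ge1-\varepsilon.$$

Agents still in $I$ at termination have $U_i^\star=0$ and are satisfied. The only possible exceptions lie in the sets $I_r\setminus I_{r-1}$, which contain at most $\delta n$ agents in total.

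**Step 4 (Number of phases).** A phase that removes nobody multiplies the largest true payoff in $I$ by at most $4/B<\gamma/m$.

Under any explored profile, every feasible pure profile has probability at least $(\gamma/m)^n$. So each $g_{ij}$ varies by a factor of at most $(m/\gamma)^n$ over the whole run. At most $n$ consecutive phases can therefore remove nobody, and there are $O(n^2)$ phases in all.

The number of queries is $O(n^3mB^k/\gamma)=(nm/\varepsilon)^{O(\log n/\delta)}$. □
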